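# A Short Proof of the Sample Lower Bound for Inferable Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who learns a signaling scheme from data may need many interactions before persuasion pays off for the sender. Probine, Karabag, and Topcu proved that, in their $n$-state flower game, a near-optimal scheme needs $\Omega\big(n/(\epsilon^2(\epsilon+1/n))\big)$ samples to come within $\epsilon$ of the known-commitment value. We give a short, self-contained proof of this theorem. We select one signal and one state, and we bound the mean absolute error of the receiver's estimate for this pair from above and from below. The only tools are the inequalities of Hölder and Jensen. The argument yields the stronger bound $\Omega(n^2/\epsilon^2)$. Complete proofs are in the appendix.

## I. Introduction

In Bayesian persuasion, a sender influences a receiver by committing to a rule for revealing information about a hidden state [6]. A receiver who is not told the rule has to estimate it. Good schemes often place the receiver's beliefs near decision boundaries, where small estimation errors are costly for the sender.

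Probine, Karabag, and Topcu [10] quantify this cost with the *flower game* on $n$ states. Their Theorem 1 concerns schemes that are $\epsilon$-optimal against a receiver who knows the commitment. It states that such a scheme needs $\Omega\big(n/(\epsilon^2(\epsilon+1/n))\big)$ samples to meet the same guarantee against a receiver who learns.

Their proof, which is the only earlier one we know of, is a change-of-measure argument built on five lemmas. It constructs an alternative posterior for each signal and controls the resulting Kullback-Leibler divergences with an inequality from [3]. It then compares the two sampling processes by data processing and Pinsker's inequality, and analyzes the alternative process with the binomial tail theorem of [5].

In this work, we replace that argument with two estimates of one expectation. The sender earns a reward only when the receiver's estimate gives every state probability at least a threshold $\tau$. For some signal, this event is very likely, although one state has true probability at most $(1+2\epsilon)\tau$. The estimate for that state therefore seldom falls far below its mean. As expected deviations above and below a mean are equal, the estimate must be accurate, and accuracy takes many samples.

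This proof needs no alternative posteriors, divergences, or tail theorems, and it assumes no result of [10]. It also improves the factor $\epsilon+1/n$ to $1/n$.

### A. Related work

*1) Commitments learned from samples:* For Stackelberg games, Muthukumar and Sahai [8] show that optimal mixed commitments can be fragile under sampling, and they construct robust replacements. Karabag et al. [7] give a sample lower bound for a game of fixed size. For persuasion, Sood and Best [11] prove that, under regularity conditions, the sender's optimal value against a frequentist receiver converges to the classical value.

The closest work is [10], from which we take the model and the game. We also reuse, and reprove, its elementary observations about the game. These are Fact 1 below, the bound $1/n$ on the probability of a state-signal pair, and the existence of a coordinate near $\tau$ in a near-optimal posterior.

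*2) Absolute deviations of the binomial:* Bounding a first absolute moment from below by second and fourth moments is a classical device; see Berger [2]. Our Lemma 2 is an instance of it. Berend and Kontorovich [1] give sharp estimates of the binomial mean absolute deviation. Pelekis and Ramon [9] derive tail bounds from those estimates and the identity $\mathbb E|Z|=2\,\mathbb E Z_+$ for centered $Z$, and we use this identity in the same spirit. Our contribution is the reduction of the persuasion problem to a single such deviation.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $1[E]$ for the indicator of $E$. The distributions on $[n]$ form the simplex $\Delta^{[n]}$, and $\|x\|_\infty$ is the largest coordinate of $x\in\Delta^{[n]}$. We denote binomial and multinomial laws by $\mathsf{Bin}$ and $\mathsf{Multi}$.

**Bayesian persuasion.** A state $\omega\in[n]$ has prior $\mu$, and a scheme $\pi$ assigns to each state a distribution on a finite signal set $S$. Signal $s$ has marginal probability $p_s$ and posterior $y_s\in\Delta^{[n]}$, where we discard signals with $p_s=0$. The vectors $u_S(:,a)$ and $u_R(:,a)$ in $\mathbb R^n$ list the sender's and receiver's utilities for action $a$.

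A receiver with belief $x$ takes an action $a(x)$ that maximizes $\langle u_R(:,a),x\rangle$, with ties resolved in the sender's favor. The sender's *known-commitment* reward is

$$BPR(\pi)=\sum_{s\in S}p_s\,\langle u_S(:,a(y_s)),y_s\rangle .$$

## III. Setting and Problem Statement

In the *inference* setting of [10], the receiver starts with one sample from each posterior and gains one independent state-signal pair per round. At round $k$, the number $H_s$ of samples for signal $s$, the vector $N_s$ of state counts, and the estimated posterior $\hat y_s$ thus satisfy

$$H_s\sim 1+\mathsf{Bin}(k-1,p_s),\qquad N_s\mid H_s\sim\mathsf{Multi}(H_s,y_s),\qquad \hat y_s=N_s/H_s. \tag{1}$$

In particular, $\mathbb E\hat y_s=y_s$. The receiver responds to $s$ with $a(\hat y_s)$. The round-$k$ pair is independent of the past, so the sender's expected reward in that round is

$$IR_k(\pi)=\sum_{s\in S}p_s\,\mathbb E\,\langle u_S(:,a(\hat y_s)),y_s\rangle .$$

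**Problem 1.** *How large must $k$ be for some scheme $\pi$ to have both $BPR(\pi)$ and $IR_k(\pi)$ at least $\max_{\pi'}BPR(\pi')-\epsilon$?*

## IV. Lower Bounding the Number of Samples

We recall the game, state the theorem and the two lemmas behind it, and then compare the bound with the Stackelberg case.

### A. The flower game

**Definition 1** (Flower game [10]). *Let $n\ge2$ and $\tau=\frac1{2(n-1)}$. The game $G^{\tau,n}$ has a uniform prior on $[n]$, an action $a_i$ for each state $i$, and an action $a_{(ij)}$ for each ordered pair of distinct states. Under a state distribution $x$, action $a_i$ has expected utility $x(i)$ for both players. Action $a_{(ij)}$ has expected utility $x(i)+\tau-x(j)$ for the receiver and $0$ for the sender.*

The sender can only profit when the receiver's belief lies in the inner simplex

$$K=\{x\in\Delta^{[n]}: x(j)\ge\tau\text{ for all }j\}.$$

Every $x\in K$ satisfies $\|x\|_\infty\le1-(n-1)\tau=\frac12$.

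**Fact 1.** *In $G^{\tau,n}$, we have $\max_{\pi'}BPR(\pi')=\frac12$, and for all $x,y\in\Delta^{[n]}$,*

$$\langle u_S(:,a(x)),y\rangle\le\|y\|_\infty\,1[x\in K]. \tag{2}$$

Inequality (2) comes from comparing $a_i$ with $a_j$ and $a_{(ij)}$.

### B. The lower bound

**Theorem 1.** *Let $n\ge2$ and $0<\epsilon\le\frac1{100}$. If a scheme $\pi$ for $G^{\tau,n}$ satisfies $BPR(\pi)\ge\frac12-\epsilon$ and $IR_k(\pi)\ge\frac12-\epsilon$, then*

$$k\ \ge\ \frac{n^2}{12500\,\epsilon^2}\ \ge\ \frac{1}{12500}\cdot\frac{n}{\epsilon^2(\epsilon+\frac1n)}.$$

This statement contains Theorem 1 of [10], including the range and constant in its proof. That proof assumes $\epsilon\le\frac1{320}$ and concludes that $k\ge(n-1)/\big(16384\,\epsilon^2(\epsilon+\frac1n)\big)$.

The bound has two sources. Estimating a probability of order $1/n$ to relative error $\epsilon$ takes order $n/\epsilon^2$ samples, and the relevant signal supplies a sample in only an $O(1/n)$ fraction of rounds.

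*Proof roadmap:* Lemma 1 selects a signal whose posterior is peaked and whose estimate rarely leaves $K$. These properties give an upper bound on the estimation error at the least likely state. Lemma 2 gives a lower bound on the same error.

**Lemma 1.** *Under the hypotheses of Theorem 1, some signal $s$ satisfies*

$$\|y_s\|_\infty\ge\tfrac12-\epsilon\qquad\text{and}\qquad\mathbb P[\hat y_s\notin K]\le6\epsilon. \tag{3}$$

Any signal whose conditional contribution to $2\,BPR(\pi)+IR_k(\pi)$ is at least the average will do.

**Lemma 2.** *Let $0<q\le\frac12$, let $H$ be a random positive integer with finite mean, and let $N\mid H\sim\mathsf{Bin}(H,q)$. Then*

$$\mathbb E\left|\frac NH-q\right|\ \ge\ \frac{q}{2\sqrt{1+3q\,\mathbb EH}} .$$

For constant $H$, Lemma 2 follows from a fourth-moment computation. The resulting bound is convex and holds for every sample size, so a random $H$ calls for no case analysis.

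To combine the lemmas, let $q\le1/n$ be the smallest coordinate of $y_s$. By (3), the estimate of $q$ has mean absolute error at most $16\epsilon q$, and $p_s\le3/n$. Lemma 2 then forces $q\,\mathbb EH_s=\Omega(1/\epsilon^2)$, while $q\,\mathbb EH_s\le 1/n+3k/n^2$.

The hypothesis on $BPR(\pi)$ enters only through Lemma 1. A slightly longer selection of the signal, which Theorem 1 does not need, removes it.

**Proposition 1.** *Theorem 1 remains true without the hypothesis $BPR(\pi)\ge\frac12-\epsilon$.*

### C. Consequence for the comparison with Stackelberg games

For $n\ge4$ and $\epsilon\le\frac18$, Proposition 2 of [10] shows that $O(n\log(n/\epsilon)/\epsilon^2)$ samples suffice for reward $\frac12-\epsilon$ in the Stackelberg counterpart of the flower game. By Theorem 1, the ratio of the persuasion sample complexity to the Stackelberg one is $\Omega(n/\log(n/\epsilon))$ when $\epsilon\le\frac1{100}$. The separation in [10] takes $\epsilon=1/n$. The improved bound separates the two problems for each fixed $\epsilon\le\frac1{100}$ as well, as $n$ grows.

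## V. Conclusion

We derived the sample lower bound for the flower game from the mean absolute error of a single empirical frequency. One averaging step and one fourth-moment estimate took the place of the change-of-measure argument, and they strengthened the bound to $\Omega(n^2/\epsilon^2)$.

## Appendix: Complete Proofs

***Proof of Fact 1:*** If $a(x)=a_i$, then comparing $a_i$ with $a_j$ and $a_{(ij)}$ gives $x(i)\ge x(j)\ge\tau$ for all $j\ne i$. Hence $x\in K$, and the left side of (2) is $y(i)\le\|y\|_\infty$. All remaining actions give the sender $0$, so (2) holds.

Taking $x=y$ in (2) shows that $BPR\le\frac12$ for every scheme. Consider the scheme that names the true state with probability $\frac12$ and each other state with probability $\tau$. Its posteriors satisfy $y_i\in K$ and $y_i(i)=\frac12$. At $y_i$, action $a_i$ gives both players $\frac12$. No action gives the receiver more, since $y_i(j)+\tau-y_i(l)\le y_i(j)\le\frac12$ for all $j,l$. This scheme therefore attains $\frac12$. ∎

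***Proof of Lemma 1:*** Put $m_s=\|y_s\|_\infty$ and $\rho_s=\mathbb P[\hat y_s\in K]$. By (2),

$$\sum_{s\in S}p_s\,m_s\big(2\cdot1[y_s\in K]+\rho_s\big)\ \ge\ 2\,BPR(\pi)+IR_k(\pi)\ \ge\ \tfrac32-3\epsilon .$$

So some signal $s$ has

$$m_s\big(2\cdot1[y_s\in K]+\rho_s\big)\ \ge\ \tfrac32-3\epsilon\ >\ 1. \tag{4}$$

Since $m_s\rho_s\le1$, we must have $y_s\in K$, and hence $m_s\le\frac12$. Using $\rho_s\le1$ in (4) gives $m_s\ge\frac12-\epsilon$. Using $m_s\le\frac12$ in (4) gives $\rho_s\ge1-6\epsilon$. ∎

***Proof of Lemma 2:*** First let $H=h$ be constant, and put $D=N-hq$ and $v=hq(1-q)$. The variable $D$ is a sum of $h$ independent copies of a centered variable $\xi$ with $|\xi|\le1$. Thus

$$\mathbb ED^2=v,\qquad \mathbb ED^4=h\,\mathbb E\xi^4+3h(h-1)(\mathbb E\xi^2)^2\le v+3v^2 .$$

Hölder's inequality with exponents $\frac32$ and $3$, applied to $D^2=|D|^{2/3}|D|^{4/3}$, gives $v^3\le(\mathbb E|D|)^2\,\mathbb ED^4$. As $hq/2\le v\le hq$, we obtain

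$$\frac{\mathbb E|D|}{h}\ \ge\ \frac{v}{h\sqrt{1+3v}}\ \ge\ \frac{q}{2\sqrt{1+3qh}} .$$

The right side is convex in $h$. For random $H$, condition on $H$ and apply Jensen's inequality [4]. ∎

***Proof of Theorem 1:*** Take a signal $s$ that satisfies (3), and put $m=\|y_s\|_\infty\ge\frac12-\epsilon\ge\frac13$. The product $p_sm$ is the joint probability of $s$ and one particular state, so $p_sm\le1/n$. Hence $p_s\le3/n$, and (1) gives $\mathbb EH_s\le1+3k/n$.

Let $j$ be a least likely state under $y_s$, and put $q=y_s(j)$ and $X=\hat y_s(j)$. Then $q\le\frac1n\le\frac12$, and $q>0$ because $\hat y_s\in K$ with positive probability. Moreover,

$$q\le\frac{1-m}{n-1}\le(1+2\epsilon)\tau,\qquad\text{so}\qquad\tau\ge(1-2\epsilon)q .$$

When $\hat y_s\in K$, we have $X\ge\tau$, and so $(q-X)_+\le2\epsilon q$. On the complementary event, which has probability at most $6\epsilon$, we have $(q-X)_+\le q$. Since $\mathbb EX=q$,

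$$\mathbb E|X-q|=2\,\mathbb E(q-X)_+\le2(2\epsilon q+6\epsilon q)=16\epsilon q. \tag{5}$$

By (1), Lemma 2 applies to $X=N_s(j)/H_s$. Comparing it with (5) gives

$$\frac1{1024\,\epsilon^2}\ \le\ 1+3q\,\mathbb EH_s\ \le\ 1+\frac3n\Big(1+\frac{3k}n\Big)\ \le\ \frac52+\frac{9k}{n^2}.$$

For $\epsilon\le\frac1{100}$, we have $\frac52\le\frac1{4000\,\epsilon^2}$. As $\frac1{1024}-\frac1{4000}>\frac9{12500}$, we conclude that $k\ge n^2/(12500\,\epsilon^2)$. The second inequality of the theorem holds because $\epsilon+\frac1n\ge\frac1n$. ∎

***Proof of Proposition 1:*** The proof of Theorem 1 uses the hypotheses on $\pi$ only through (3), so it suffices to derive (3) from $IR_k(\pi)\ge\frac12-\epsilon$. By (2), some signal $s$ has $m\rho\ge\frac12-\epsilon$, where $m=\|y_s\|_\infty$ and $\rho=\mathbb P[\hat y_s\in K]$. Thus $m\ge\frac12-\epsilon$. If $m\le\frac12$, then also $\rho\ge1-2\epsilon$, and (3) holds.

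Suppose instead that $m=y_s(i)>\frac12$, and put $W=1-\hat y_s(i)$. The event $\hat y_s\in K$ implies $W\ge\frac12$, so Markov's inequality gives $\rho\le2(1-m)$.

Given $H_s=h$, the variable $hW\sim\mathsf{Bin}(h,1-m)$ is stochastically dominated by $B\sim\mathsf{Bin}(h,\frac12)$. Conditioning on all but the last trial shows that $\mathbb P[B=h/2]\le\frac12$, and symmetry then gives $\mathbb P[B\ge h/2]\le\frac34$. Hence $\rho\le\frac34$, and

$$m\rho\le\rho\Big(1-\frac\rho2\Big)\le\frac{15}{32}<\frac12-\epsilon,$$

which contradicts the choice of $s$. ∎
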